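# Sharp Linear Rates for Universally Convergent Inertial Type Projection Algorithms for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial gradient projection algorithm of Yao, Jolaoso and Shehu converges, without retuning its inertial parameters, for every strongly monotone Lipschitz quasi-variational inequality that satisfies a standard contraction condition. We determine how fast an algorithm with this property can be. Any memory and any real coefficients are allowed, provided that they are fixed in advance and the problem is accessed only through the gradient projection map with a fixed step size $\gamma$. Let $\mu$ and $L$ be the monotonicity and Lipschitz constants, and call $\delta$ the speed when the error decays like $e^{-\delta k}$. Under the contraction condition, as $L/\mu\to\infty$, the best worst-case speed is asymptotic to $\gamma\mu$ on the whole class, and to $\frac{\pi}{2}\gamma\mu$ for self-adjoint affine operators with moving affine constraints. The speed of the Yao–Jolaoso–Shehu algorithm is at most $(\frac12+o(1))\gamma\mu$. For self-adjoint affine operators with fixed affine constraints and $\gamma\le 2/(L+\mu)$, we find the best speed exactly, as a complete elliptic integral. An algorithm with two stored vectors approaches these bounds.

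## 1 Introduction

Let $H$ be a real Hilbert space, let $\mathcal A:H\to H$, and let $K$ assign a nonempty closed convex set $K(x)\subset H$ to every $x\in H$. The *quasi-variational inequality* (QVI) asks for a point $x_*\in K(x_*)$ with
$$\langle \mathcal A(x_*),x-x_*\rangle\ge 0\quad\text{for all }x\in K(x_*).\tag{1}$$
A constant $K$ gives the classical variational inequality. Throughout, $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, $\kappa:=L/\mu$, and
$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z\in H,\tag{2}$$
where $P_C$ is the metric projection onto $C$.

Many algorithms for (1) are built from the gradient projection map
$$T(x):=P_{K(x)}(x-\gamma\mathcal A(x)),\tag{3}$$
which is a $\beta$-contraction when
$$\beta:=\lambda+\sqrt{1-2\gamma\mu+\gamma^2L^2}<1.\tag{4}$$
The plain iteration $x_{k+1}=T(x_k)$ and its relaxations are studied in [1, 9]. Inertial steps were added in [4, 15]. Yao, Jolaoso and Shehu [17] then proposed an inertial algorithm which, by their identity (16), can be written as $x_0=T(z_0)$ and
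$$\begin{cases}y_k=(1-\theta_k)x_k+\theta_kz_k,\\ z_{k+1}=(1-\theta_k)z_k+\theta_kx_k,\\ x_{k+1}=T(y_k).\end{cases}\tag{5}$$
Their Theorem 3.3 states that (5) converges linearly whenever (4) holds and the $\theta_k$ lie in a compact subset of $(0,1)$. One choice of inertial parameters therefore works for all data satisfying (4). We call such an algorithm *universal*, and ask how much the rate can be improved while this property is kept.

Known complexity results do not answer this question. Park and Ryu [11] found the exact complexity of the class of all $\beta$-contractions, but for given $\mu,L,\lambda,\gamma$ the maps (3) generally form a smaller class. For linear equations and unrestricted coefficients, the best speed is of order $1/\kappa$ in general and $1/\sqrt\kappa$ in the self-adjoint case [2, 5]. Accelerated schemes may, however, diverge on other contractions, as Goyal and Grand-Clément [7] show for value iteration. The fast QVI method of Nesterov and Scrimali [10] uses $\mathcal A$ and the projections separately and is tuned to the data. Closest in spirit are the results on the conflict between global convergence and acceleration for heavy-ball type methods [6, 8, 12]. Those concern stationary methods for minimization, whereas we allow time-varying coefficients and unlimited memory.

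**Our Contributions.** All statements concern algorithms that combine values of $T$ with coefficients fixed in advance (Definition 2.3).

- Under (4), the best worst-case speed of a universal algorithm on the class treated in [17] is $(1+O(\kappa^{-1/2}))\gamma\mu$ as $\kappa\to\infty$ (Theorem 3.6). Since (4) forces $\gamma\mu<2/\kappa^2$, no universal algorithm removes the $\kappa^2$ from the iteration count at these step sizes.
- For self-adjoint affine operators, fixed affine constraints, $\mu<L$ and $\gamma\le2/(L+\mu)$, we find the best speed exactly (Theorem 3.8). As $\kappa\to\infty$, it is $\pi/2$ times the speed of the plain iteration.
- For the same operators and moving affine constraints with $\lambda\kappa\to0$, we find the asymptotically best speed for every finite limit $s$ of $\gamma L$ (Theorem 3.10). It is $\frac\pi2\gamma\mu$ for $s\le2$ and $\pi\sqrt{s-1}/\kappa$ for $s\ge2$.
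- The matching algorithms come from a modification of (5) that keeps its sum-of-squares Lyapunov function (Theorem 3.3). Algorithm (5) itself has speed at most $-\frac12\log(1-\gamma\mu)$ when $\gamma\mu<1$. This shows that the factor $\varrho$ in the proof of [17, Theorem 3.3] needs a correction, although that theorem remains true (Example 4.1).

**Outline.** Section 2 fixes the model and collects tools. Section 3 presents the algorithm, the lower bounds on the error and the matching constructions. Section 4 evaluates the bounds on examples, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** Let $0<\mu\le L$ and $0\le\lambda<\mu/L$.

- $\mathcal Q(\mu,L,\lambda)$ is the class of problems (1), in arbitrary real Hilbert spaces, that satisfy (2) and, for all $x,y$,
$$\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\mathcal A(x)-\mathcal A(y)\|\le L\|x-y\|.$$
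- $\mathcal S(\mu,L,\lambda)$ is the subclass in which $\mathcal A$ is affine with self-adjoint linear part $M$, and $K(x)=c(x)+V$. Here $V$ is a closed subspace and $c$ is $\lambda$-Lipschitz, possibly nonlinear.

**Lemma 2.2** ([10]). *Every problem in $\mathcal Q(\mu,L,\lambda)$ has a unique solution $x_*$. For each $\gamma>0$, it is the unique fixed point of $T$.*

**Definition 2.3.** A *method* is a pair of real arrays $(\alpha_{kj})$, $(\alpha'_{kj})$, $0\le j<k$. From $w_0\in H$ it generates query points $y_k$ and outputs $w_k$ by
$$y_k=w_0-\sum_{j<k}\alpha_{kj}\,(y_j-T(y_j)),\qquad w_k=w_0-\sum_{j<k}\alpha'_{kj}\,(y_j-T(y_j)).$$
It is *universal* if $w_k\to x_*$ for all $\mu,L,\lambda,\gamma$ satisfying (4), all problems in $\mathcal Q(\mu,L,\lambda)$ and all $w_0$. Its *speed* on a class, for a given $\gamma$, is the infimum of
$$\liminf_{k\to\infty}\ -\tfrac1k\log\|w_k-x_*\|$$
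over the problems of the class and all $w_0$. We write $\delta_{\mathcal Q}$ and $\delta_{\mathcal S}$ for the suprema of the speeds of universal methods on $\mathcal Q(\mu,L,\lambda)$ and $\mathcal S(\mu,L,\lambda)$.

In these suprema the arrays may be tuned to $\mu,L,\lambda,\gamma$, but they must remain convergent for all other data satisfying (4). Algorithm (5), with $w_k=z_k$, is a universal method. If $T$ is affine with linear part $T'$, induction gives
$$w_k-x_*=p_k(T')(w_0-x_*),\qquad\deg p_k\le k,\quad p_k(1)=1,\tag{6}$$
where the real polynomials $p_k$ depend only on the method.

The next inequality is of the kind that underlies Lemma 2.2. We include a proof.

**Lemma 2.4.** *Let $C,C'$ be nonempty closed convex sets with $\|P_C(z)-P_{C'}(z)\|\le\Delta$ for all $z$. If $v$ is an outer normal to $C$ at $u$ and $v'$ is an outer normal to $C'$ at $u'$, then*
$$\langle v-v',u-u'\rangle\ge-\Delta\|v-v'\|.$$

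*Proof.* The function $\psi_C(z):=\sup_{x\in C}(\langle z,x\rangle-\frac12\|x\|^2)$ has gradient $P_C$, so $\psi:=\psi_C-\psi_{C'}$ is $\Delta$-Lipschitz. For $r>0$ we have $\psi_C(rv)\le r\langle v,u\rangle$ and $\psi_{C'}(rv)\ge r\langle v,u'\rangle-\frac12\|u'\|^2$. The symmetric estimates hold at $rv'$. Hence
$$-r\Delta\|v-v'\|\le\psi(rv)-\psi(rv')\le r\langle v-v',u-u'\rangle+\tfrac12\|u\|^2+\tfrac12\|u'\|^2.$$
Divide by $r$ and let $r\to\infty$. ∎

We use standard potential theory, for which see [13]. Let $\mathbb D$ be the closed unit disc and $\|p\|_E:=\max_E|p|$. Given $-1<t_-<t_+<1$, let $E$ be the interval $[t_-,t_+]$ or the closed disc with this diameter. Let $\omega$ be the continuous function on $\mathbb D$ that equals $1$ on $E$, vanishes on the unit circle and is harmonic in between. Put
$$D(E):=\frac1{|\nabla\omega(1)|},\qquad a:=\frac{1-t_+}{1+t_+},\qquad b:=\frac{1-t_-}{1+t_-},\qquad\mathcal I(r):=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-r^2\sin^2\phi}}.$$

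**Lemma 2.5.**

(i) *For the disc, $D(E)=2\sqrt{ab}\,\operatorname{artanh}\sqrt{a/b}\le 2ab/(b-a)$.*

(ii) *For the interval, $D(E)=2a\,\mathcal I(a/b)$. If also $t_-+t_+\ge0$, then $|\nabla\omega|\le1/D(E)$ on the whole unit circle.*

*Proof.* The map $\xi=(1-t)/(1+t)$ takes the unit disc onto the right half-plane and $[t_-,t_+]$ onto $[a,b]$. It satisfies $|d\xi/dt|=|1+\xi|^2/2$.

(i) Here
$$\omega=\log\Big|\frac{\xi+\sqrt{ab}}{\xi-\sqrt{ab}}\Big|\Big/\big(2\operatorname{artanh}\sqrt{a/b}\big).$$
Differentiate at $\xi=0$ and use $\operatorname{artanh}x\le x/(1-x^2)$.

(ii) The function $F(\xi)=\int_0^\xi[(1-z^2/a^2)(1-z^2/b^2)]^{-1/2}dz$ maps the first quadrant onto a rectangle. The imaginary axis goes to the side $\operatorname{Re}F=0$, and $[a,b]$ goes to the side $\operatorname{Re}F=a\,\mathcal I(a/b)$. The rest of the positive axis goes to the horizontal sides. By even reflection, $\omega=\operatorname{Re}F/(a\,\mathcal I(a/b))$. At the point of the unit circle with $\xi=iy$ we get
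$$|\nabla\omega|=\frac1{2a\,\mathcal I(a/b)}\cdot\frac{1+y^2}{\sqrt{(1+y^2/a^2)(1+y^2/b^2)}}.$$
The square root is at least $1+y^2/(ab)$, and $t_-+t_+\ge0$ is equivalent to $ab\le1$. ∎

To treat long steps, define
$$\eta(s):=1\quad(0\le s\le2),\qquad\eta(s):=\frac{2\sqrt{s-1}}{s}\quad(s\ge2).$$
Let $s\ge2$, $\eta=\eta(s)$ and $\Lambda_s:=\mathbb D\cup[1-s,-1]$. The function
$$\ell(t):=1-\eta^2+\eta^2(t+t^{-1})/2$$
maps $\mathbb C\setminus\Lambda_s$ conformally onto $\mathbb C\setminus[-1,1]$. So the Green function $G$ of $\mathbb C\setminus\Lambda_s$ with pole at infinity satisfies $2\cosh G=|\ell-1|+|\ell+1|$. Direct substitution and the triangle inequality give
$$\sinh\tfrac12G(e^x)=\eta\sinh\tfrac x2\quad(x\ge0),\qquad G(t)\le G(|t|)\quad(|t|\ge1).\tag{7}$$
In particular $G'(1+)=\eta$, and $rG'(r)\ge\eta$ for $r>1$.

Finally, let $\mathcal P_N$ be the set of real polynomials $p$ with $\deg p\le N$ and $p(1)=\|p\|_{\mathbb D}=1$.

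**Lemma 2.6.** *Let $n\ge1$, and let $h$ be a real polynomial with $\deg h\le n$, $h(1)=1$ and $\|h\|_{\mathbb D}^2\le1+(10n)^{-4}$. Then $\frac{1+t}2h(t)\in\mathcal P_{n+1}$.*

*Proof.* The function $f(\phi)=|h(e^{i\phi})|^2-1$ is an even trigonometric polynomial of degree at most $n$, with $f(0)=0$ and $|f|\le1$. By Bernstein's inequality,
$$|f(\phi)-\tfrac12f''(0)\phi^2|\le n^4\phi^4/24.$$
Let $\phi_0=1/(10n^2)$. For $|\phi|\ge\phi_0$ the hypothesis gives $f(\phi)\le\phi^2/100$. Taking $\phi=\phi_0$ yields $\frac12f''(0)\le\frac1{100}+\frac1{2400}$, and therefore $f(\phi)\le\phi^2/50$ for $|\phi|\le\phi_0$. It remains to note that $|(1+e^{i\phi})/2|^2\le1-\phi^2/\pi^2$ for $|\phi|\le\pi$. ∎

## 3 Main Results

The hypotheses (13) and (14) of [17] amount to the following assumption. We impose it only where stated.

**Assumption 3.1.** The parameters $\mu,L,\lambda,\gamma$ satisfy (4).

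It implies $0\le\lambda<2\gamma\mu-\gamma^2L^2\le\kappa^{-2}$, and hence
$$\gamma^2L^2<2\gamma\mu,\qquad\gamma L<2/\kappa,\qquad\lambda<2\gamma\mu,\qquad\lambda<\kappa^{-2}.\tag{8}$$

**Algorithm 1** (Two-vector inertial projection algorithm).

1. Choose $N\ge1$ and $\tau_0,\dots,\tau_{N-1}\in\mathbb R$, and extend $(\tau_k)$ with period $N$. Take $w_0\in H$ and $k=0$.
2. If $N$ divides $k$, reset $d_k:=0$. Compute
$$\begin{cases}y_k=w_k+\tau_kd_k,\\ r_k=(y_k-T(y_k))/(1+\tau_k^2),\\ w_{k+1}=w_k-r_k,\qquad d_{k+1}=d_k-\tau_kr_k.\end{cases}\tag{9}$$
3. Increase $k$ by one and repeat step 2.

We call the map $w_0\mapsto w_N$ a *sweep*, and the polynomial $p_N$ in (6) its *sweep polynomial*.

**Remark 3.2.**

(a) Take $\tau_k\equiv1$ and, instead of resetting $d_k$, multiply it by $1-2\theta_k$ before each step. Then (9) becomes the recursion (5) in the variables $w_k=(x_k+z_k)/2$ and $d_k=(x_k-z_k)/2$.

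(b) If $\tau_{k+1}=\tau_k$ within a sweep, then $y_{k+1}=T(y_k)$. Repeating each parameter $J$ times therefore replaces $T$ by $T^J$. For constant $\tau$, the sweep is $\varepsilon I+(1-\varepsilon)T^N$ with $\varepsilon=\tau^2/(1+\tau^2)$. This special case is the Lookahead scheme [3, 18].

**Theorem 3.3.**

(i) *Let $T$ be any map with $\|T(y)-x_*\|\le\beta\|y-x_*\|$ for all $y$, where $\beta<1$. Then $\|w_k-x_*\|\le\|w_0-x_*\|$ for $k\le N$, and*
$$\|w_N-x_*\|^2\le\Big(1-\frac{1-\beta^2}{1+\tau_0^2}\Big)\|w_0-x_*\|^2.$$
*In particular, Algorithm 1 is universal for all parameter choices, and it converges linearly under Assumption 3.1.*

(ii) *Every $p\in\mathcal P_N$ is a limit of polynomials of sweeps of length $N$.*

*Proof.* (i) Expanding the squares in (9) gives, before any reset of $d_{k+1}$,
$$\|w_{k+1}-x_*\|^2+\|d_{k+1}\|^2=\|w_k-x_*\|^2+\|d_k\|^2-\frac{\|y_k-x_*\|^2-\|T(y_k)-x_*\|^2}{1+\tau_k^2}.$$
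The fraction is nonnegative. For $k=0$ we have $d_0=0$ and $y_0=w_0$, which gives the stated decrease.

(ii) We use the classical factorization of lossless filters [16]. For $T(x)=tx$, one step multiplies $(w_k,d_k)^\top$ by $I-(1-t)uu^\top$, where $u=(1,\tau_k)^\top/\sqrt{1+\tau_k^2}$.

By the Fejér–Riesz theorem, there is a real polynomial $q$ of degree at most $N$ with $|p|^2+|q|^2=1$ on the unit circle. Write $v(t)=(p(t),q(t))^\top=\sum_{j=0}^Nv_jt^j$. Then $v(1)=(1,0)^\top$. The coefficient of $t^N$ in the identity $v(t)^\top v(1/t)=1$ shows that $v_N\perp v_0$. Choose a unit vector $u\in\mathbb R^2$ with $v_N\in\mathbb Ru$ and $v_0\perp u$, and set
$$\tilde v(t):=(I-uu^\top+t^{-1}uu^\top)\,v(t).$$
This is a polynomial of degree at most $N-1$. It has unit norm on the circle, $\tilde v(1)=(1,0)^\top$, and $v=(I-(1-t)uu^\top)\tilde v$.

By induction, $v$ is a product of $N$ such factors applied to $(1,0)^\top$. Each $uu^\top$ either corresponds to a finite $\tau$ or is the limit as $\tau\to\infty$. ∎

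We turn to the lower bounds on the error. They rest on a comparison of two slopes at $t=1$.

**Lemma 3.4.** *Let $s\ge2$ and $\delta>0$, and let $E$ be as in Lemma 2.5. Suppose that, along an infinite set of indices $k$, there are polynomials with*
$$\deg p_k\le k,\qquad p_k(1)=1,\qquad\|p_k\|_{\Lambda_s}\le e^{o(k)},\qquad\|p_k\|_E\le e^{-\delta k}.$$
*Then $\delta\le\eta(s)D(E)$.*

*Proof.* Let $\Phi=-\delta\omega$ on $\mathbb D$ and $\Phi=G$ outside $\mathbb D$. The two-constants theorem inside the disc and the Bernstein–Walsh inequality outside it give $\log|p_k|\le k\Phi+o(k)$, uniformly on $\mathbb C$.

Both $\omega$ and $G$ vanish on the unit circle near $1$, so they extend harmonically across it there. Consequently, as $r\downarrow0$,
$$\Phi(1+re^{i\phi})=r\,\eta(s)\max\{\cos\phi,0\}+\frac{r\delta}{D(E)}\min\{\cos\phi,0\}+O(r^2).$$
The mean over $\phi$ is $m(r)=\frac r\pi\big(\eta(s)-\delta/D(E)\big)+O(r^2)$. If $\delta>\eta(s)D(E)$, fix $r$ with $m(r)<0$. Subharmonicity then gives
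$$0=\log|p_k(1)|\le k\,m(r)+o(k),$$
which is false for large $k$. ∎

In Theorems 3.5 and 3.8 we take $t_+=1-\gamma\mu$ and, when $\gamma L<2$, $t_-=1-\gamma L$. Thus
$$a=\frac{\gamma\mu}{2-\gamma\mu},\qquad b=\frac{\gamma L}{2-\gamma L}.\tag{10}$$

**Theorem 3.5.** *Let $\mu<L$ and $0\le\lambda<\mu/L$.*

(i) *If $0<\gamma<2/L$, then $\delta_{\mathcal Q}\le\frac{\kappa}{\kappa-1}\gamma\mu$.*

(ii) *If $0<\gamma<2/L$, then $\delta_{\mathcal S}\le2a\,\mathcal I(a/b)$.*

(iii) *If $2/L\le\gamma<2/\mu$, then $\delta_{\mathcal S}\le\pi a\,\eta(\gamma L)$.*

*Each bound holds on a single problem and starting point that depend only on $\mu$ and $L$. There, for every universal method and every $\delta$ above the bound, $\|w_k-x_*\|>e^{-\delta k}$ for all large $k$.*

*Proof.* Fix a universal method, with polynomials $p_k$. We regard complex Hilbert spaces as real ones and normalize all measures to mass one.

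First let $H$ be the complex $L^2$ space of the unit circle, let $Z$ be multiplication by the variable, and let $0<r<1$. Take $\mathcal A=I$, step size $1$ and $K(x)=\{rZx\}$. Then (4) holds with $\beta=r$, and $T=rZ$. For $w_0\equiv1$ the outputs are bounded, and $\|w_k\|^2=\sum_jp_{kj}^2r^{2j}$, where $p_{kj}$ are the coefficients of $p_k$. Hence $\|p_k\|_{\mathbb D}\le C_r\sqrt{k+1}\,r^{-k}$. Since $r<1$ is arbitrary,
$$\|p_k\|_{\mathbb D}\le e^{o(k)}.\tag{11}$$

Now let $\Gamma$ be the circle with diameter $[\mu,L]$ in case (i), and the interval $[\mu,L]$ in cases (ii) and (iii). Take $H=L^2(\Gamma;\mathbb C)$ with arc length, and
$$(\mathcal Ax)(\zeta)=\zeta x(\zeta),\qquad K\equiv H,\qquad w_0\equiv1.$$
Since $\operatorname{Re}\zeta\ge\mu$ and $|\zeta|\le L$ on $\Gamma$, this problem belongs to the required class, and $x_*=0$. Expansion in powers on the circle, or in Legendre polynomials on the interval, gives
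$$\|p_k\|_{1-\gamma\Gamma}\le(k+1)\|w_k\|.\tag{12}$$

Suppose that $\delta>0$ and $\|w_k\|\le e^{-\delta k}$ for infinitely many $k$. The factor $k+1$ in (12) is absorbed by an arbitrarily small decrease of $\delta$.

In cases (i) and (ii), let $E$ be the convex hull of $1-\gamma\Gamma$. By (11), (12) and Lemma 3.4 with $s=2$, we get $\delta\le D(E)$. Lemma 2.5 gives the claims, because $2ab/(b-a)=\gamma\mu\kappa/(\kappa-1)$.

In case (iii), (12) also bounds $p_k$ on $[1-\gamma L,-1]$. So Lemma 3.4 applies with $s=\gamma L$ and $E=[t_-,1-\gamma\mu]$ for any $t_-\in(-1,1-\gamma\mu)$. As $t_-\downarrow-1$, we have $D(E)\to2a\,\mathcal I(0)=\pi a$. ∎

The first bound is asymptotically attained on the whole nonlinear class.

**Theorem 3.6.** *Let Assumption 3.1 hold and let $\kappa\ge50$. Then*
$$\Big(1-\frac7{\sqrt\kappa}\Big)\gamma\mu\le\delta_{\mathcal Q}\le\frac\kappa{\kappa-1}\gamma\mu.$$
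*The speed on the left is guaranteed by Algorithm 1 with $N=\lfloor\kappa/4\rfloor$ and $\tau_k\equiv(\sqrt N-1)^{-1/2}$.*

*Proof.* The right inequality is Theorem 3.5(i). By Remark 3.2(b), the sweep is $w^+=\varepsilon w+(1-\varepsilon)T^N(w)$ with $\varepsilon=N^{-1/2}$. Put
$$e_j=T^j(w)-x_*,\qquad g_j=e_j-e_{j+1},\qquad v_j=\gamma\big(\mathcal A(T^j(w))-\mathcal A(x_*)\big).$$
The vector $g_j-\gamma\mathcal A(T^j(w))$ is normal to $K(T^j(w))$ at $T^{j+1}(w)$, and $-\gamma\mathcal A(x_*)$ is normal to $K(x_*)$ at $x_*$. Lemma 2.4 gives
$$\langle g_j-v_j,e_{j+1}\rangle\ge-\lambda\|e_j\|\,\|g_j-v_j\|.$$
Therefore
$$\begin{aligned}\|e_{j+1}\|^2&=\|e_j\|^2-2\langle g_j,e_{j+1}\rangle-\|g_j\|^2\\&\le(1-2\gamma\mu)\|e_j\|^2+2\langle v_j,g_j\rangle-\|g_j\|^2+2\lambda\|e_j\|\big(\|g_j\|+\gamma L\|e_j\|\big)\\&\le(1-2m)\|e_j\|^2+2\langle v_j,g_j\rangle-\tfrac12\|g_j\|^2,\end{aligned}\tag{13}$$
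where $m:=\gamma\mu-\gamma L\lambda-\lambda^2\ge(1-3/\kappa)\gamma\mu$ by (8).

We have $\|v_j-v_0\|\le\gamma L\sum_{i<j}\|g_i\|$ and $\gamma LN\le\frac12$. Hence
$$2\sum_{j<N}\langle v_j-v_0,g_j\rangle\le\gamma L\Big(\sum_{j<N}\|g_j\|\Big)^2\le\tfrac12\sum_{j<N}\|g_j\|^2.$$
Since $T$ is a contraction, $\|e_j\|\ge\|e_N\|$ for $j\le N$. Summing (13) thus yields
$$\|e_N\|^2\le\|e_0\|^2-2mN\|e_N\|^2+2\langle v_0,e_0-e_N\rangle.$$
We insert this into the identity
$$\|w^+-x_*\|^2=\varepsilon\|e_0\|^2+(1-\varepsilon)\|e_N\|^2-\varepsilon(1-\varepsilon)\|e_0-e_N\|^2\tag{14}$$
and use Young's inequality to obtain
$$\|w^+-x_*\|^2\le\|e_0\|^2-(1-\varepsilon)\big(2mN\|e_N\|^2-\varepsilon^{-1}\|v_0\|^2\big).\tag{15}$$

We claim that
$$\|w^+-x_*\|^2\le\big(1-2N\gamma\mu(1-3\varepsilon)\big)\|e_0\|^2.\tag{16}$$
If $\|e_N\|^2\le(1-2N\gamma\mu)\|e_0\|^2$, this follows from (14). Otherwise (8) gives $\|e_N\|^2\ge(1-1/\kappa)\|e_0\|^2$ and $\|v_0\|^2\le2\gamma\mu\|e_0\|^2$. The last bracket in (15) is then at least $2N\gamma\mu(1-4/\kappa-\varepsilon)\|e_0\|^2$. As $4/\kappa\le\varepsilon$, (16) follows again.

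By (16) and Theorem 3.3(i), the speed is at least $(1-3\varepsilon)\gamma\mu$. Finally, $\kappa\ge50$ gives $N\ge0.23\kappa$, so $3\varepsilon\le7/\sqrt\kappa$. ∎

On self-adjoint problems a higher speed is possible. We first construct the polynomials that achieve it.

**Lemma 3.7.** *Let $E=[t_-,t_+]\subset(-1,1)$ with $t_-<t_+$ and $t_-+t_+\ge0$, and let $\delta<D(E)$. Then there are $N$ and $p\in\mathcal P_N$ with $p(0)=0$ and $\|p\|_E<e^{-N\delta}$.*

*Proof.* Fix $\epsilon\in(0,1)$ with $\delta<D(E)(1-\epsilon)/(1+\epsilon)^2$.

*Step 1: a rational function.* This step is the usual discretization for Zolotarev's problem; see [14]. The function $\omega$ is superharmonic in the disc and vanishes on the circle. By the Riesz representation, there is a finite positive measure $\nu$ on $E$ with
$$\omega(t)=\int\log\Big|\frac{1-zt}{t-z}\Big|\,d\nu(z),\qquad|\nabla\omega(t)|=\int\frac{1-z^2}{|t-z|^2}\,d\nu(z)\quad\text{for }|t|=1.$$
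Choose measures $\frac1m\sum_i\delta_{z_i}$ on $E$, with finitely many atoms, that converge weakly to $\nu$ as $m\to\infty$. Put $B(t)=\prod_i\frac{t-z_i}{1-z_it}$. For large $m$,
$$\|B\|_E\le e^{-m(1-\epsilon)},\qquad\sum_i\frac{1-z_i^2}{|t-z_i|^2}<\sigma:=\frac{(1+\epsilon)m}{D(E)}\quad\text{for }|t|=1.\tag{17}$$
For the first inequality, truncate the logarithmic kernel at a large height. The truncated kernel is continuous, and its $\nu$-potential is uniformly close to $1$ on $E$ by Dini's theorem. The second inequality follows from Lemma 2.5(ii).

Fix such a $B$. The sum in (17) is the radial derivative of $\log|B|$. So there is $\rho>1$ such that $B$ is analytic for $|t|\le\rho$ and $|B|\le\rho^\sigma$ for $|t|=\rho$.

*Step 2: a polynomial with small relative error.* Let $f=B^j$ and $n=\lceil(1+\epsilon)\sigma j\rceil$, and let $h$ be the Taylor polynomial of $f$ of degree $n$. Cauchy's estimates give
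$$\|f-h\|_{\mathbb D}\le\varepsilon_j:=\rho^{-\epsilon\sigma j}/(\rho-1).$$
This absolute error may be too large on $E$, so we correct $h$. Put $h^*(t)=t^{n+1}h(1/t)$. On the circle $|f|=1$, and therefore $|fh^*-t^{n+1}|\le\varepsilon_j$.

We work in the Hardy space of power series with real square-summable coefficients, with norm $\|\cdot\|_2$. Let $\Sigma$ be the shift $\sum_{i\ge0}c_it^i\mapsto\sum_{i\ge0}c_{i+n+1}t^i$. The operator $\varphi\mapsto\Sigma(fh^*\varphi)$ is within $\varepsilon_j$ of the identity, and $\|\Sigma f\|_2\le\varepsilon_j$. Once $\varepsilon_j\le\frac12$, there is thus $\varphi$ with
$$\Sigma(fh^*\varphi)=\Sigma f,\qquad\|\varphi\|_2\le2\varepsilon_j.$$
Then $q:=f(1-h^*\varphi)$ satisfies $\Sigma q=0$, so it is a real polynomial of degree at most $n$. Moreover $\|q-h\|_2\le4\varepsilon_j$, and so $|q-f|\le5\sqrt{n+1}\,\varepsilon_j$ on the circle. The rational function $q/f$ has no poles in $\mathbb D$, whence
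$$\|q/f-1\|_{\mathbb D}\le5\sqrt{n+1}\,\varepsilon_j.$$

*Step 3: normalization.* The last bound is exponentially small in $j$, while $n=O(j)$ and $f(1)=1$. So Lemma 2.6 applies to $q/q(1)$ for large $j$. It follows that
$$p(t):=\frac{t(1+t)}2\,\frac{q(t)}{q(1)}\in\mathcal P_{n+2},\qquad\|p\|_E\le2e^{-jm(1-\epsilon)}.$$
Since $N:=n+2\le(1+\epsilon)^2jm/D(E)+3$, the claim holds for large $j$. ∎

**Theorem 3.8.** *Let $\mu<L$, $\lambda=0$ and $0<\gamma\le2/(L+\mu)$. Then*
$$\delta_{\mathcal S}=\frac{2\gamma\mu}{2-\gamma\mu}\ \mathcal I\!\left(\frac{\mu(2-\gamma L)}{L(2-\gamma\mu)}\right).$$
*Every smaller speed is reached by Algorithm 1 with suitable parameters.*

*Proof.* Let $E=[1-\gamma L,1-\gamma\mu]$. The right side equals $D(E)$, and it bounds $\delta_{\mathcal S}$ by Theorem 3.5(ii).

For any problem in $\mathcal S(\mu,L,\lambda)$ we have
$$T(x)-x_*=T'(x-x_*)+P_{V^\perp}\big(c(x)-c(x_*)\big),\qquad T':=P_V(I-\gamma M)=\begin{pmatrix}S&*\\0&0\end{pmatrix}.\tag{18}$$
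The blocks refer to $H=V\oplus V^\perp$, and $S$ is self-adjoint with spectrum in $E$. For $\lambda=0$ the map $T$ is affine, and the spectrum of $T'$ lies in $E\cup\{0\}$.

Let $\delta<D(E)$. The condition on $\gamma$ says that $t_-+t_+\ge0$. By Lemma 3.7 and Theorem 3.3(ii), some sweep polynomial satisfies $\|p_N\|_{E\cup\{0\}}<e^{-N\delta}$. The spectral radius of $p_N(T')$ is then below $e^{-N\delta}$, so the speed is at least $\delta$. The method is universal by Theorem 3.3(i). ∎

One more polynomial is needed for steps beyond $2/L$.

**Lemma 3.9.** *For $s\ge2$ and $\epsilon>0$, there are $n$ and $h\in\mathcal P_n$ with $|h|<1$ on $[1-s,1)$ and $h'(1)>(\eta(s)-\epsilon)n$.*

*Proof.* Choose $s_1>s$ with $\eta(s_1)>\eta(s)-\epsilon$, and put $r=(s_1-1)/(s-1)>1$. Let $\ell$ and $G$ belong to $\Lambda_{s_1}$. We use the Faber polynomials of this set.

Let $C_m$ be the Chebyshev polynomial of degree $m$. The Laurent polynomial $C_m(\ell(t))$ is bounded by $1$ on the unit circle, and so are its coefficients. Its polynomial part $F$ therefore satisfies $|F-C_m\circ\ell|\le m$ for $|t|\ge1$, and the derivative of this difference is $O(m^2)$ there. By (7),
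$$|C_m(\ell(t))|\le\cosh(mG(r))=C_m(\ell(r))\quad\text{for }|t|=r.$$
Also $|C_m\circ\ell|\le1$ on $[1-s_1,-1]$. Hence $h_0(t):=F(rt)/F(r)$ satisfies, as $m\to\infty$,
$$\|h_0\|_{\mathbb D}\le1+O(me^{-mG(r)}),\qquad\|h_0\|_{[1-s,-1]}\to0,\qquad\frac{h_0'(1)}m\to rG'(r)\ge\eta(s_1).$$
For large $m$ take $n=m+1$ and $h=\frac{1+t}2h_0$. Then $h\in\mathcal P_n$ by Lemma 2.6, and $|h|<1$ on $(-1,1)$ by the maximum principle. ∎

We can now treat moving sets.

**Theorem 3.10.** *Let the parameters vary so that $\kappa\to\infty$, $\lambda\kappa\to0$ and $\gamma L\to s\in[0,\infty)$, with $\gamma>0$. Then*
$$\frac{\delta_{\mathcal S}}{\gamma\mu}\to\frac\pi2\,\eta(s).$$
*For $s<2$ this speed is approached by Algorithm 1, and for $s\ge2$ by two nested sweeps.*

*Proof.* We have $\gamma\mu\to0$. In (10), $a\sim\gamma\mu/2$, and $a/b\le1/\kappa$ when $\gamma L<2$. So Theorem 3.5(ii) and (iii) give $\limsup\delta_{\mathcal S}/(\gamma\mu)\le\frac\pi2\eta(s)$. We prove the reverse inequality.

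*Step 1: the method.* Fix $0<\epsilon<\eta(s)$. We choose $s'>\max\{s,1\}$ and a sweep $U$ of length $n$ whose polynomial $h$ satisfies
$$|h|<1\ \text{ on }[1-s',1),\qquad h'(1)>(\eta(s)-\epsilon)n.$$
If $s<2$, take $U=T$, $h(t)=t$ and $s'<2$. If $s\ge2$, use Lemma 3.9 with $s'$ close to $s$, and then Theorem 3.3(ii). Both conditions survive small perturbations of $h$ that keep $h(1)=1$, because $h'(1)>0$. Eventually $\gamma L<s'$, and the maximum of $|h|$ on $[1-s',1-\gamma\mu]$ is $h(1-\gamma\mu)$.

Next fix $t_0\in(0,1)$ and $0<\delta_0<D([0,t_0])$. By Lemma 3.7 and Theorem 3.3(ii), there is a second sweep, of length $N$, whose polynomial $q$ satisfies
$$\rho_0:=\|q\|_{[0,t_0]}<e^{-N\delta_0}.$$
Let $J$ be the least even positive integer with $h(1-\gamma\mu)^J\le t_0$. Then
$$J\sim\frac{\log(1/t_0)}{h'(1)\gamma\mu}.\tag{19}$$
The method repeats the second sweep with $U^J$ in place of $T$. It is universal by two applications of Theorem 3.3(i). For $s<2$ it is an instance of Algorithm 1, by Remark 3.2(b).

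*Step 2: linearization.* Take a problem in $\mathcal S(\mu,L,\lambda)$ and translate it so that $x_*=0$. All constants below depend only on $s'$, $t_0$, $\delta_0$ and the two sweeps.

By (18), $W:=h(T')$ is block triangular with a bounded off-diagonal block. Its diagonal blocks are $h(S)$ and $h(0)I$, where $\|h(S)\|\le1$ and $|h(0)|<1$. Hence $\|W^j\|\le C$ for all $j$. Also by (18), $U(x)=Wx+e(x)$ with $\|e(x)\|\le C\lambda\|x\|$. Thus
$$U^j(x)-W^jx=\sum_{i<j}W^{j-1-i}e(U^i(x)).$$
For $j\le J$, the norm of this sum is $O(\lambda\kappa)\max_{i<j}\|U^i(x)\|$:

- If $s\ge2$, this holds because $J=O(\kappa)$.
- If $s<2$, then $W=T'$ and $e(x)\in V^\perp$, so $\|We(x)\|\le\gamma L\|e(x)\|$. The factor is then $O(\lambda(1+J\gamma L))=O(\lambda\kappa)$.

Since $\lambda\kappa\to0$, induction gives $\|U^j(x)\|\le2C\|x\|$ for $j\le J$. With $X:=W^J$ we conclude that
$$\|U^J(x)-Xx\|=O(\lambda\kappa)\|x\|.\tag{20}$$

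*Step 3: the speed.* The operator $X$ is block triangular with $\|X\|\le C$. As $J$ is even, its diagonal blocks are self-adjoint with spectra in $[0,t_0]$. Therefore
$$\|q(X)^i\|\le\rho_0^i+C'i\rho_0^{i-1}.$$
Fix $i$ so that the right side is smaller than $e^{-iN\delta_0}$. Then $i$ outer sweeps evaluate $U^J$ a fixed number of times. By (20), they eventually reduce the error by the factor $e^{-iN\delta_0}$, for every problem in the class and every starting point. They cost $iNJn$ evaluations of $T$. By (19),
$$\liminf\frac{\delta_{\mathcal S}}{\gamma\mu}\ge\frac{\delta_0}{\log(1/t_0)}\,(\eta(s)-\epsilon).$$
Let $\epsilon\downarrow0$ and $\delta_0\uparrow D([0,t_0])$. With $a_0=(1-t_0)/(1+t_0)$, Lemma 2.5 gives
$$\frac{D([0,t_0])}{\log(1/t_0)}=\frac{a_0\,\mathcal I(a_0)}{\operatorname{artanh}a_0}\to\frac\pi2\quad\text{as }t_0\uparrow1.\qquad∎$$

**Corollary 3.11.** *As $\kappa\to\infty$, uniformly over $\lambda$ and $\gamma$ satisfying Assumption 3.1,*
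$$\delta_{\mathcal Q}=(1+o(1))\,\gamma\mu\le\frac{2+o(1)}{\kappa^2},\qquad\delta_{\mathcal S}=\Big(\frac\pi2+o(1)\Big)\gamma\mu\le\frac{\pi+o(1)}{\kappa^2}.$$

*Proof.* By (8), every such sequence of parameters has $\gamma L\to0$, $\lambda\kappa\to0$ and $\gamma\mu<2/\kappa^2$. Apply Theorems 3.6 and 3.10. ∎

**Remark 3.12.**

(a) Theorem 3.5 assumes no rate of convergence on other problems. It uses only that the outputs stay bounded for the moving points $K(x)=\{rZx\}$.

(b) The hard problems are infinite-dimensional. The bounds do not cover coefficients chosen from the observed iterates, or methods that use $\mathcal A$ and the projections separately.

(c) In Theorems 3.8 and 3.10 the optimal speed is approached with long sweeps. We do not estimate their length.

## 4 Numerical Examples

The numbers below are evaluations of closed formulas, not the output of experiments.

**Example 4.1** (the speed of (5)). Let $H=\mathbb R$, $K\equiv\mathbb R$, $\mathcal A(x)=\mu x$, $t=1-\gamma\mu\in(0,1)$ and $z_0=1$. All iterates of (5) are positive, and
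$$x_{k+1}z_{k+1}=t\big(x_kz_k+\theta_k(1-\theta_k)(x_k-z_k)^2\big)\ge t\,x_kz_k.$$
Hence $x_kz_k\ge t^{k+1}$. Put $\theta_*=\inf_k\min\{\theta_k,1-\theta_k\}>0$. Then both $z_{k+1}$ and $x_{k+1}/t$ are at least $2\theta_*t^{(k+1)/2}$. So for every schedule allowed in [17], the speed of (5) on either class is at most $-\frac12\log(1-\gamma\mu)$.

For $\mu=L=1$ and $\gamma=0.1$ we get $x_k^2+z_k^2\ge2(0.9)^{k+1}$. Inequality (23) of [17] would make this quantity contract by $\varrho=0.81$, which is impossible. The last line of that inequality replaces a sum by a maximum. Identities (21) and (22) of [17] do give the factor $1-\theta_*(1-\beta^2)$, so linear convergence is unaffected.

**Example 4.2** (the whole class). Let $\kappa=10^4$, $\lambda=0$ and $\gamma=1.9\mu/L^2$. By Theorem 3.6, Algorithm 1 with $N=2500$ and $\tau_k\equiv1/7$ has speed at least $1.76\kappa^{-2}$ on $\mathcal Q$, and no universal method exceeds $1.91\kappa^{-2}$. At this step size the speed of (5) is below $0.96\kappa^{-2}$. The plain iteration has speed below $0.51\kappa^{-2}$ at every step size, as $\mathcal A(x)=(\mu+i\sqrt{L^2-\mu^2})x$ on $\mathbb C$ shows.

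**Example 4.3** (self-adjoint problems). For $\lambda=0$ and $\gamma=2/(L+\mu)$, Theorem 3.8 gives $\delta_{\mathcal S}=\frac2\kappa\mathcal I(\kappa^{-2})$. The plain iteration has speed $\log\frac{\kappa+1}{\kappa-1}$. Chebyshev acceleration, which is not universal, reaches $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

| $\kappa$ | Upper bound for (5) | Plain iteration | Best universal | Chebyshev |
|---|---|---|---|---|
| 2 | 0.549 | 1.099 | 1.596 | 1.763 |
| 10 | 0.100 | 0.201 | 0.314 | 0.655 |
| 100 | 0.0100 | 0.0200 | 0.0314 | 0.201 |

## 5 Conclusion

We have measured how far the linear convergence theorem of [17] can be improved by universal methods built from $T$ with coefficients fixed in advance. Under the hypotheses of that theorem and for large $\kappa$, algorithm (5) has speed at most about $\gamma\mu/2$. The best speed is about $\gamma\mu$ on the whole class, and about $\frac\pi2\gamma\mu$ for self-adjoint affine operators with moving affine constraints. Two stored vectors suffice in both cases. For nonlinear gradient operators with general convex constraints, these results place the asymptotic constant between $1$ and $\pi/2$, and its value remains open.
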